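# A Short Proof of Hellinger Consistency for Penalized Likelihood Density Estimation from Censored Data

Claude

*Autonomous unpublished manuscript*

**Key Words and Phrases:** maximum penalized likelihood, random censorship, Kaplan–Meier estimator, Hellinger distance, truncated likelihood ratio.

## Abstract

Klonias and Wierman (1985) obtained Hellinger rates of convergence for a penalized likelihood density estimator built on the Kaplan–Meier estimator. We deduce their theorem from one deterministic inequality, proved by truncating a likelihood ratio and integrating by parts once. The density is assumed to have finite Fisher information, and the bandwidth is a suitable power of the sample size. The rate in probability needs a finite moment, Gill's integrability condition, and a censoring support that extends as far as the lifetime support. The last condition is tacit in the original, and we show that it is necessary. The almost sure rate holds when the censoring support extends strictly farther. The original restriction on sign changes of the derivative of the density is not needed, and the rate in probability is improved.

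## 1. Introduction

Under random right censorship, the lifetime distribution $F$ is estimated by the step function $\hat F_n$ of Kaplan and Meier (1958), which must be smoothed if the density $f$ is wanted. Klonias and Wierman (1985) estimate the root-density $v=f^{1/2}$ by the maximizer $u_n$ of

$$n\int\log u^2\,d\hat F_n-\alpha\int (u')^2\qquad\text{subject to }\int u^2=1, \tag{1.1}$$

with $u$ nonnegative at the uncensored observations. We give a short proof of their central result, Theorem 3.3, which bounds the Hellinger distance $\|u_n-v\|_2$ in probability and almost surely.

The penalty in (1.1) is due to Good and Gaskins (1971). For complete samples, DeMontricher, Tapia and Thompson (1975) settled existence and uniqueness, and Klonias (1982) obtained rates of convergence. Eggermont and LaRiccia (1999), also for complete samples, compared the estimator pointwise with a kernel estimator and proved $L_1$ and Hellinger bounds. Gijbels and Klonias (1991) studied related estimators in the Koziol–Green model. For general random censorship, the original proof is the only one we know.

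That proof bounds the Hellinger distance by the Kullback–Leibler divergence. It must then control the integrals of two unbounded functions, $\log u_n$ and $\log f$, against $\hat F_n-F$. This takes pointwise bounds on the spline $u_n$, estimates for the sample maximum and the tail beyond it, a law of large numbers for piecewise monotone functions, and an entropy bound.

None of these is needed here. The stationarity equation expresses the inner product of $v$ with a multiple $w$ of $u_n$ as $\int (v/w)\,d\hat F_n$. Only a lower bound on this integral is required, so $v/w$ may be replaced by a smaller function that is bounded and easy to differentiate. For bandwidth $h$ and any $L\ge h$, the outcome is

$$\tfrac12\|u_n-v\|_2\le h\|v'\|_2+5\big(L\|\hat F_n-F\|_\infty/h\big)^{1/2}+2\big(1-F(L)\big)^{1/2}.$$

This holds whenever $f$ has finite Fisher information and some observation is uncensored. As in the original, the rate of $\|\hat F_n-F\|_\infty$ is then taken from the literature.

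Several ingredients are borrowed. Working with the unnormalized maximizer and its stationarity equation follows Eggermont and LaRiccia (1999). Replacing a log-likelihood ratio by a bounded function of the ratio is a familiar device for convex models; see Pfanzagl (1988) and van de Geer (1993). Integration by parts against $\hat F_n-F$ is already used by Klonias and Wierman. Our contribution is the particular truncation and the inequality it yields.

Section 2 defines the estimator. Section 3 proves the inequality and the rates, and recovers the theorem of Klonias and Wierman as Corollary 3.6. It also gives consequences for the density, distribution and hazard estimators. Their separate results on derivatives of the estimators are not treated. Section 4 records the Kaplan–Meier rates and a bound used only for those consequences.

## 2. Formulation of the Estimator

**The Random Censorship Model:** The lifetimes $X_i>0$ are i.i.d. with distribution function $F$ and density $f$. The censoring times $Y_i>0$ are i.i.d. and independent of the lifetimes. Their distribution function $G$ need be neither continuous nor proper. One observes $Z_i=\min(X_i,Y_i)$ and $\delta_i=I\{X_i\le Y_i\}$ for $i\le n$. Put $\tau_F=\sup\{x:F(x)<1\}$, define $\tau_G$ likewise, and let $\tau_H=\min(\tau_F,\tau_G)$.

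With $Z_{n1}\le\dots\le Z_{nn}$ the ordered observations and $\delta_{ni}$ their indicators, set

$$1-\hat F_n(x)=\prod_{i:\,Z_{ni}\le x}\Big(1-\frac{\delta_{ni}}{n-i+1}\Big),\qquad \Delta_n=\|\hat F_n-F\|_\infty .$$

The measure $d\hat F_n$ has mass at most one and is carried by the uncensored observations, which we call knots. We suppose that there is at least one knot. Under the assumptions of Section 3 this holds almost surely for all large $n$, and otherwise $u_n$ may be any function of unit $L_2$ norm.

**The Optimization Problem:** Let $\mathcal H$ be the space of locally absolutely continuous $g$ on $[0,\infty)$ with $g,g'\in L_2$. For $h>0$, give it the inner product $\langle g_1,g_2\rangle_h=\int g_1g_2+h^2\int g_1'g_2'$. Since $g(x)^2=-2\int_x^\infty gg'$,

$$\|g\|_\infty^2\le h^{-1}\|g\|_h^2. \tag{2.1}$$

Let $\mathcal H_0$ consist of the $g\in\mathcal H$ that are nonnegative at the knots.

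Klonias and Wierman use $h=(\alpha/\lambda)^{1/2}$ as the smoothing parameter, where $\lambda$ is the Lagrange multiplier in (1.1). Thus $u_n$ maximizes $n\int\log u^2\,d\hat F_n-\lambda\|u\|_h^2$ over $\mathcal H_0$, with $\lambda$ chosen to make $\|u_n\|_2=1$. The substitution $g=(\lambda/n)^{1/2}u$ removes $\lambda$ and shows that

$$u_n=w/\|w\|_2,\qquad\text{where $w$ maximizes }\ J(g)=\int\log g^2\,d\hat F_n-\|g\|_h^2\ \text{ over }\mathcal H_0 .$$

**Existence and Uniqueness:** The following standard fact is all we need to know about $w$.

**Proposition 2.2:** *The maximizer $w$ exists, is unique, is positive at the knots, and satisfies*

$$\langle w,\eta\rangle_h=\int\frac{\eta}{w}\,d\hat F_n\qquad\text{for all }\eta\in\mathcal H. \tag{2.3}$$

*Proof.* By (2.1), point evaluations are continuous. Hence $\mathcal H_0$ is closed and convex, $J$ is weakly upper semicontinuous, and $J(g)\to-\infty$ as $\|g\|_h\to\infty$. Also, $J$ is strictly concave on the nonempty subset of $\mathcal H_0$ where it is finite. So it has a unique maximizer $w$. Since $J(w)$ is finite, $w$ is positive at the knots and thus interior to $\mathcal H_0$. Differentiating $J(w+s\eta)$ at $s=0$ gives (2.3). $\square$

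## 3. Consistency

**Assumptions:** We keep the labels of Klonias and Wierman.

- **A1:** $E[X_1^\tau]<\infty$ for some $\tau>0$.
- **A2:** $\int_0^{\tau_H}(1-G)^{-1}dF<\infty$, and $\tau_F\le\tau_G$.
- **A3:** $v=f^{1/2}\in\mathcal H$, that is, $f$ has finite Fisher information.
- **A5:** $\tau_F<\tau_G\le\infty$.

They require $\tau>2$ in A1, and they also assume (A4) that $f'$ has finitely many sign changes. We use neither restriction. The condition $\tau_F\le\tau_G$ is not printed in their A2, but their use of $\Delta_n\to0$ presupposes it. Remark 3.7 shows that the theorem is false without it. The bandwidth $h=h_n$ is of exact order $n^{-t}$, with $t>0$.

**The Root-Density Estimator:** We begin with the deterministic inequality.

**Proposition 3.1:** *Under A3, for every sample with a knot and all $L\ge h>0$,*

$$\tfrac12\|u_n-v\|_2\le\|w-v\|_h\le h\|v'\|_2+5\,(L\Delta_n/h)^{1/2}+2\,(1-F(L))^{1/2}.$$

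*Proof.* Since $\|v\|_2=1$, we have $\|u_n-w\|_2=\big|1-\|w\|_2\big|\le\|w-v\|_2$. This gives the first inequality. For the second, write

$$R=\|w-v\|_h,\qquad A=(L\Delta_n/h)^{1/2},\qquad B=h\|v'\|_2,\qquad S=1-F(L).$$

Let $\varepsilon=(\Delta_n/h)^{1/2}$, which is positive because $\hat F_n$ jumps and $F$ does not. Define

$$W=\max(w,\varepsilon),\qquad \psi=\min(v/W,\,2).$$

At the knots $0\le\psi\le v/w$. Taking $\eta=w$ and then $\eta=v$ in (2.3) therefore gives

$$\|w\|_h^2\le1,\qquad \langle w,v\rangle_h\ge\int_0^L\psi\,d\hat F_n=\int_0^L\psi\,dF+\int_0^L\psi\,d(\hat F_n-F). \tag{3.2}$$

For the first term on the right, note that $v^2\psi\ge2v^2-vW$. This is clear where $\psi=2$, and elsewhere the difference is $v(v-W)^2/W$. Also $2vW\le v^2+w^2+\varepsilon^2$ and $\varepsilon^2L=A^2$. Hence

$$\int_0^L\psi\,dF\ge2(1-S)-\tfrac12(1+1+A^2)=1-2S-\tfrac12A^2. \tag{3.3}$$

For the second term, note that $\psi$ is absolutely continuous on $[0,L]$. Almost everywhere, $\psi'=0$ where $\psi=2$, and $\psi'=(v'-\psi W')/W$ elsewhere. So $|\psi'|\le(|v'|+2|w'|)/\varepsilon$. Integration by parts, with $\hat F_n(0)=F(0)=0$, and the Cauchy–Schwarz inequality give

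$$\Big|\int_0^L\psi\,d(\hat F_n-F)\Big|\le2\Delta_n+\frac{\Delta_nL^{1/2}}{\varepsilon}\big(\|v'\|_2+2\|w'\|_2\big)\le2A^2+A(3B+2R). \tag{3.4}$$

The last step uses $\Delta_n\le A^2$, $\Delta_nL^{1/2}/\varepsilon=Ah$ and $h\|w'\|_2\le B+R$.

Since $\|v\|_h^2=1+B^2$, (3.2)–(3.4) yield

$$R^2\le2+B^2-2\langle w,v\rangle_h\le B^2+4S+5A^2+6AB+4AR.$$

That is, $(R-2A)^2\le(B+3A)^2+4S$. Therefore $R\le B+5A+2S^{1/2}$. $\square$

It remains to choose $L$.

**Theorem 3.5:** *Let $0<t<\frac12$.*

*(a) Under A1–A3, $\|u_n-v\|_2=O_p(\rho_n)$, where*

$$\rho_n=n^{-t}+n^{-\frac{\tau}{\tau+1}(\frac12-t)/2}.$$

*(b) Under A3 and A5, $\|u_n-v\|_2=O(\rho_n)$ almost surely, where*

$$\rho_n=n^{-t}+n^{-(\frac12-t)/2}(\log n)^{1/4}.$$

*The same bounds hold for $\|w-v\|_{h_n}$.*

*Proof.* (a) Apply Proposition 3.1 with $L=n^{(1/2-t)/(\tau+1)}$, which exceeds $h_n$ for large $n$. By Lemma 4.1(a), $\Delta_n=O_p(n^{-1/2})$, so $L\Delta_n/h_n=O_p(L^{-\tau})$. By Markov's inequality, $1-F(L)=O(L^{-\tau})$.

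(b) Take $L=\tau_F<\infty$, so that $1-F(L)=0$. By Lemma 4.1(b), $\Delta_n=O((\log n/n)^{1/2})$ almost surely. $\square$

**Corollary 3.6** (Theorem 3.3 of Klonias and Wierman)**:**

*(a) Under A1–A3, if $t>(\frac12-\frac1\tau)/3$, then $\|u_n-v\|_2=O_p(n^{-d})$ for every $d<(\frac12-\frac1\tau-t)/2$.*

*(b) Under A3 and A5, if $t>\frac16$, then $\|u_n-v\|_2=O(n^{-d})$ almost surely for every $d<(\frac12-t)/2$.*

*Proof.* If $t\ge\frac12$, then $d<0$ and the bound $\|u_n-v\|_2\le2$ suffices. Otherwise use Theorem 3.5. In each part the condition on $t$ implies $d<t$, so the first term of $\rho_n$ is $O(n^{-d})$. So is the second, where in (a) we use

$$\tfrac{\tau}{\tau+1}\big(\tfrac12-t\big)=\tfrac12-t-\tfrac{1/2-t}{\tau+1}>\tfrac12-t-\tfrac1\tau .\qquad\square$$

These proofs apply unchanged to the version of the estimator defined on $\mathbb R$, provided that $v$ lies in the Sobolev space on $\mathbb R$.

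**Remark 3.7:** The condition $\tau_F\le\tau_G$ is necessary for consistency. Suppose that $\tau_G<b<\tau_F$. Almost surely no knot exceeds $\tau_G$, so (2.3) gives $w=h^2w''$ on $(\tau_G,\infty)$. There $u_n$ is a multiple of $e^{-x/h_n}$, whence

$$\int_b^\infty u_n^2\le e^{-2(b-\tau_G)/h_n}\to0 .$$

Thus $\liminf\|u_n-v\|_2^2\ge1-F(b)>0$. Exponential lifetimes with $Y_i\equiv1$ satisfy A1–A4 as originally printed and fall under this case.

**The Density, Distribution, and Hazard Function Estimators:** Let $f_n=u_n^2$, $\tilde F_n(x)=\int_0^xf_n$, $r_n=f_n/(1-\tilde F_n)$ and $r=f/(1-F)$.

**Corollary 3.8:** *Under the hypotheses of Theorem 3.5(a) or (b), the following hold in probability or almost surely, respectively.*

*(i) $\|f_n-f\|_1$, $\|f_n-f\|_2$ and $\|\tilde F_n-F\|_\infty$ are $O(\rho_n)$.*

*(ii) $\|u_n-v\|_\infty$ and $\|f_n-f\|_\infty$ are $O(n^{t/2}\rho_n)$. So is $\sup_{[0,b]}|r_n-r|$, for any $b$ with $F(b)<1$.*

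*Proof.* Let $c=\|w\|_2$, so that $|1-c|=O(\rho_n)\to0$. From $c(u_n-v)=(w-v)+(1-c)v$ we get $\|u_n-v\|_{h_n}=O(\rho_n)$, and (2.1) then bounds $\|u_n-v\|_\infty$.

The density $f$ is bounded by (2.1), and $\Delta_n/h_n\to0$. So Lemma 4.2 gives $\|u_n+v\|_\infty=O(1)$. Also $\|u_n+v\|_2\le2$. The three bounds on $f_n-f=(u_n-v)(u_n+v)$ follow. Finally, $\|\tilde F_n-F\|_\infty\le\|f_n-f\|_1$ and

$$r_n-r=\frac{f_n-f+r(\tilde F_n-F)}{1-\tilde F_n}.\qquad\square$$

## 4. Auxiliary Lemmas

We quote two results on the Kaplan–Meier estimator. Both hold in the model of Section 2, and neither involves smoothing.

**R1** (Gill (1983), Theorem 2.1, with weight function $1-F$)**:** If $\int_0^{\tau_H}(1-G)^{-1}dF<\infty$, then the process $n^{1/2}(\hat F_n-F)$, stopped at $Z_{nn}$, converges in distribution in $D[0,\tau_H]$. In particular,

$$\sup_{x\le Z_{nn}}|\hat F_n(x)-F(x)|=O_p(n^{-1/2}).$$

**R2** (Bitouzé, Laurent and Massart (1999))**:** There is an absolute constant $C$ such that, for all $y>0$,

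$$P\big(n^{1/2}\|(1-G)(\hat F_n-F)\|_\infty>y\big)\le2.5\,e^{-2y^2+Cy}.$$

Klonias and Wierman also rely on Gill's theorem. In place of R2 they use the law of the iterated logarithm of Földes and Rejtő (1981). That result would serve equally well here when $G$ is continuous, while R2 also covers discontinuous $G$.

**Lemma 4.1:** *(a) Under A2, $\Delta_n=O_p(n^{-1/2})$. (b) Under A5, $\Delta_n=O((\log n/n)^{1/2})$ almost surely.*

*Proof.* (a) Since $\hat F_n$ is constant from $Z_{nn}$ on, R1 reduces the claim to $1-F(Z_{nn})=O_p(n^{-1/2})$. Let $K=\int_0^{\tau_F}(1-G)^{-1}dF<\infty$. Monotonicity of $G$ gives $1-F\le K(1-G)$. For $0<M<n^{1/2}$, choose $x$ with $1-F(x)=Mn^{-1/2}$. Then

$$P\big(1-F(Z_{nn})>Mn^{-1/2}\big)\le P(Z_{nn}\le x)=\big[1-(1-F(x))(1-G(x))\big]^n\le e^{-M^2/K}.$$

(b) Both $\hat F_n$ and $F$ are constant from $\tau_F$ on, and $1-G\ge1-G(\tau_F)>0$ on $[0,\tau_F]$. Apply R2 with $y=(\log n)^{1/2}$, and then the Borel–Cantelli lemma. $\square$

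The last lemma is used only in Corollary 3.8. It is a crude form of the kernel comparison of Eggermont and LaRiccia (1999).

**Lemma 4.2:** $\|w\|_\infty^2\le8\|f\|_\infty+8\Delta_n/h$.

*Proof.* Fix $y\ge0$, and put $\varphi(x)=e^{-|x-y|/h}$ and $Q=\int\varphi\,(w^2+h^2w'^2)$. We use $|\varphi'|=\varphi/h$ and $2h|ww'|\le w^2+h^2w'^2$. First,

$$w(y)^2=-\int_y^\infty(\varphi w^2)'\le2Q/h.$$

Next, (2.3) with $\eta=\varphi w$ gives

$$\int\varphi\,d\hat F_n=Q+h^2\int\varphi'ww'\ge Q/2.$$

Finally, integration by parts gives $\int\varphi\,d\hat F_n\le\int\varphi\,dF+2\Delta_n\le2h\|f\|_\infty+2\Delta_n$. Combining the three bounds proves the lemma. $\square$
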